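# Opinion Gain in Undirected Social Networks: Tight Unique-Games Hardness and a Nearly Linear Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Friedkin–Johnsen model on an undirected network with $n$ nodes and $m$ edges, the *opinion gain* of $k$ opinion leaders is the amount by which they move the overall opinion. Greedy selection obtains a $1-1/e$ fraction of the optimal gain, and a recent algorithm approaches this ratio in $\widetilde O(kmn)$ time. This paper studies how far the ratio and the time can be improved. We prove that every constant ratio above $1-1/e$ is Unique-Games-hard, even on unweighted bipartite networks with binary internal opinions. The proof establishes the same threshold for intercepting an acyclic random walk of bounded depth, and then simulates that walk on an undirected network. We also show that, for edge weights at most 1, the ratio $1-1/e-\epsilon$ is attainable with probability $0.9$ in $O(\epsilon^{-3}n\log n)$ time, given constant-time access to degrees and random neighbors. This bound depends on neither $k$ nor $m$.

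## 1 Introduction

A campaign that can recruit only a few members of a social network must decide whom to recruit. [Gionis *et al.*, 2013] formalized this decision as opinion maximization (OM) in the Friedkin–Johnsen (FJ) model [Friedkin and Johnsen, 1990]. They proved that choosing the best $k$ opinion leaders (OLs) is NP-hard and that the greedy algorithm has ratio $1-1/e$. [Liu *et al.*, 2026] reversed the opinion scale, so that OLs hold opinion 0 and reduce the overall opinion $\mathcal H$. Their algorithm DDEA approximates the *gain* $\mathcal H(\emptyset)-\mathcal H(L)$ within nearly $1-1/e$ in $\widetilde O(kmn)$ expected time.

That work seeks a good balance between guarantee and running time. We ask what the best possible balance is.

The ratio is the difficult part of this question. The usual proof that $1-1/e$ is optimal encodes maximum coverage [Feige, 1998]. The FJ gain, however, is a hitting probability of a random walk. A walk that moves from an element to a set containing it forgets the element, so it cannot go on to test the other sets. On an undirected network the walk must also be reversible, and undirectedness is known to permit a better ratio for independent cascades [Khanna and Lucier, 2014].

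We show that neither restriction helps. Our contributions are as follows.

- **The optimal ratio (Theorem 4).** For every fixed $\epsilon>0$, approximating the gain within $1-1/e+\epsilon$ is Unique-Games-hard (UG-hard). This holds on connected, unweighted, bipartite networks with internal opinions in $\{0,1\}$. More generally, if $ck$ OLs may compete against the best $k$, the greedy ratio $1-e^{-c}$ is optimal in the same sense.
- **Other models (Corollary 1).** The same UG-hardness threshold holds for DeGroot leader selection against one opposing leader on unweighted undirected networks. It also holds for linear threshold influence maximization on acyclic networks of bounded depth.
- **Nearly optimal time (Theorem 5).** For undirected networks with weights at most 1, the setting of DDEA, a randomized algorithm attains $1-1/e-\epsilon$ in $O(\epsilon^{-3}n\log n)$ time. It needs adjacency arrays in the unweighted case and $O(m)$ preprocessing in the weighted case. Any constant ratio requires $\Omega(n)$ time.

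Our FJ hardness result concerns the gain, which is the quantity in the guarantee of DDEA. We do not claim it for the original OM objective, which adds the opinion already present before the campaign. The algorithm applies to both objectives.

## 2 Related Work

**Leader selection in social networks.** Besides the two papers above, [Yi *et al.*, 2021] study leader selection against opposing leaders in the DeGroot model and list better approximation ratios as future work. [Zhou and Zhang, 2023] accelerate greedy selection in that model. [Sun *et al.*, 2026] give fast algorithms for a different FJ intervention, which changes internal opinions.

**Hardness of influence maximization.** The ratio $1-1/e$ is optimal for directed independent cascades [Kempe *et al.*, 2003]. The linear threshold model is closer to our problem because it also has a random walk description. It is APX-hard on undirected networks [Schoenebeck and Tao, 2019] and on acyclic networks [Liu and Tao, 2026].

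**Dictatorship tests.** Cyclic counters were used for vertex deletion and cut problems by [Svensson, 2013] and [Lee, 2017]. Those reductions show that some path survives, whereas we need the sharp probability of survival. Our removal of coordinates that influence only one function follows the cross-influence argument of [Mossel, 2010]. Lemma 3 is in the spirit of the Fourier tail bounds of [Bourgain, 2002] and [Kindler and O'Donnell, 2012]. The main new ingredients are a nested random schedule and its analysis across scales.

**Sampling algorithms.** Reducing influence maximization to sampled coverage is due to [Borgs *et al.*, 2014], and stopping samples at preselected seeds is due to [Guo *et al.*, 2020]. [Seddighin, 2026] and [Zhang, 2026] obtained $\widetilde O(m+n)$ time for all budgets. Section 7 uses Zhang's random preselection and its prefix estimate. We add a return bound for FJ walks, which removes the dependence on $m$.

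## 3 Preliminaries

**Social networks.** A network is a connected undirected graph $\mathcal G=(V,E)$ with $n\ge2$ nodes, edge weights $a_{ij}\in(0,1]$, degrees $d_i=\sum_j a_{ij}$, and Laplacian $\boldsymbol L$. Node $v_i$ has internal opinion $s_i\in[0,1]$, and we assume $\boldsymbol s\neq\boldsymbol 0$. For an OL set $L$, the equilibrium opinions satisfy $z_i=0$ on $L$ and
$$(1+d_i)z_i=s_i+\sum_j a_{ij}z_j$$
elsewhere. The overall opinion is $\mathcal H(L)=\sum_i z_i$.

**Problem 1 (Opinion Gain).** *Given $\mathcal G$, $\boldsymbol s$, and $1\le k\le n$, find a set $L$ of $k$ nodes maximizing $\Delta(L)=\mathcal H(\emptyset)-\mathcal H(L)$.*

The OM objective for internal opinions $\boldsymbol 1-\boldsymbol s$ is $n-\mathcal H(\emptyset)+\Delta(L)$. Hence a ratio for Problem 1 is also a ratio for OM.

**Unique Games.** A unique game is a bipartite multigraph in which every edge carries a bijection between the label sets $[R]$ of its endpoints. Its value is the largest fraction of edges satisfied by a labeling. A problem is *UG-hard* if there is a $\delta>0$ such that, for every fixed $R$, distinguishing value at least $1-\delta$ from value at most $\delta$ reduces to it in polynomial time. Under the Unique Games Conjecture [Khot, 2002], UG-hard problems are NP-hard. A proof of the conjecture has been announced [OpenAI, 2026]. Our reductions do not depend on that preprint.

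**Product spaces.** We use the following standard facts [O'Donnell, 2014, Chapters 8 and 10]. Norms are $L^2$ norms under the relevant probability measure unless indicated. For a function $f$ of $R$ independent coordinates, let $\mathbb E_Jf$ be its average over the coordinates in $J$, and let $f_d$ be its degree-$d$ Efron–Stein component. The influence $\operatorname{Inf}_i(f)=\|f-\mathbb E_{\{i\}}f\|^2$ is the squared distance from $f$ to the functions that ignore coordinate $i$. Averaging does not increase influences, and
$$\sum_i\operatorname{Inf}_i(f)=\sum_d d\|f_d\|^2,\qquad \|f-\mathbb E_Jf\|^2\le\sum_{i\in J}\operatorname{Inf}_i(f).$$

On $\mathbb Z_q^R$, let $(Y_t)$ be the stationary process that resamples each coordinate uniformly at rate 1. Its generator is
$$\mathcal Lf(y)=\sum_i\mathbb E_{c\in\mathbb Z_q}\big[f(y^{i\to c})-f(y)\big],$$
and its transition operator is $T_tf=\sum_de^{-td}f_d$. Hypercontractivity states that, for every $q$ and $t>0$, there is an $r\in(2,3]$ such that $\|T_tf\|_r\le\|f\|_2$ for all $R$ and $f$.

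## 4 Problem Reformulation

**The gain as a hitting probability.** At $v_i$, the *FJ walk* stops with probability $1/(1+d_i)$ and moves to $v_j$ with probability $a_{ij}/(1+d_i)$. Start it at a node drawn in proportion to $\boldsymbol s$, and let $\operatorname{hit}(L)$ be the probability that it visits $L$. The next lemma is a form of the absorbing walk interpretation of [Gionis *et al.*, 2013].

**Lemma 1.** *We have $\mathcal H(\emptyset)=\sum_i s_i$ and $\Delta(L)=\mathcal H(\emptyset)\operatorname{hit}(L)$.*

*Proof.* Let $\boldsymbol M$ be the principal submatrix of $\boldsymbol I+\boldsymbol L$ on $V\setminus L$. By symmetry,
$$\mathcal H(L)=\boldsymbol 1^\top\boldsymbol M^{-1}\boldsymbol s_{V\setminus L}=\boldsymbol s_{V\setminus L}^\top\boldsymbol M^{-1}\boldsymbol 1.$$
Conditioning on the first step shows that $(\boldsymbol M^{-1}\boldsymbol 1)_i$ is the probability that the walk from $v_i$ avoids $L$. □

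**Layered walks.** A *layered walk* of depth $D\ge1$ is a Markov chain $X_0,\dots,X_D$ on disjoint finite layers, with a single initial state. Let $\pi(x)>0$ be the probability of visiting state $x$, and let $P(x,x')$ be the rational transition probabilities. Some noninitial states are designated as *gates*. A *selection* is a function $b$ from states to $[0,1]$ that vanishes outside the gates. Define
$$\operatorname{cost}(b)=\sum_x\pi(x)b(x),\qquad \operatorname{miss}(b)=\mathbb E\prod_{t=0}^D\big(1-b(X_t)\big).$$

An undirected network can imitate such a walk if the number of edges grows rapidly from each layer to the next.

**Theorem 1 (Undirected Simulation).** *Fix $D$ and $\epsilon\in(0,1/2)$. Consider layered walks of depth $D$ whose positive transition probabilities are at least inverse polynomial in the input size. From such a walk one can construct, in polynomial time, a connected unweighted bipartite network, opinions in $\{0,1\}$, and a budget $k$ with the following properties.*

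1. *For every $\{0,1\}$-valued selection $b$ of cost at most 1, some set $L$ of $k$ nodes has $1-\operatorname{hit}(L)\le\operatorname{miss}(b)+2\epsilon$.*
2. *For every $L$ with $|L|\le k/\epsilon$, some selection $b$ of cost at most $(1+\epsilon)|L|/k$ has $1-\operatorname{hit}(L)\ge\operatorname{miss}(b)-3\epsilon$.*

*Proof.* Set $\Lambda=\lceil(4D+2)/\epsilon^2\rceil$ and $N=\lceil2/(\epsilon\min_x\pi(x))\rceil$. Let $n_x=\lfloor N\pi(x)\rfloor$ for gates and $n_x=\Lambda\lfloor N\pi(x)\rfloor$ for other states. Note that $\lfloor N\pi(x)\rfloor\ge N\pi(x)/(1+\epsilon)$. For each possible transition from a state $x$ in layer $t$, put
$$\rho(x,x')=\frac{\Lambda^{t-D}\pi(x)P(x,x')}{n_xn_{x'}}\in(0,1].$$
Let $p$ be the least prime with $p\ge\max\{\Lambda^2,\Lambda/\min\rho\}$, and set $k=Np^2$.

*Construction.* Replace $x$ by a set $V_x$ consisting of $n_x$ blocks, each a copy of $\mathbb F_p^2$. For each transition $(x,x')$, connect every block of $V_x$ to every block of $V_{x'}$ by joining $(\alpha,\beta)$ to $(\alpha',\beta')$ exactly when
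$$\beta+\beta'-\alpha\alpha'\in\{0,\dots,\lceil p\rho(x,x')\rceil-1\}. \tag{1}$$
To each node of the last layer, attach $\Lambda$ times as many pendant nodes as it has neighbors. Give opinion 1 to the nodes of the initial state and opinion 0 to all others. The network is bipartite and has polynomial size.

For one fixed value of the left side of (1), the incidence matrix $\boldsymbol C$ is $p$-regular and satisfies
$$\boldsymbol C\boldsymbol C^\top=p\boldsymbol I+\boldsymbol J_{p^2}-\boldsymbol I_p\otimes\boldsymbol J_p,$$
where $\boldsymbol J$ denotes an all-ones matrix. Its second singular value is therefore at most $\sqrt p$. Hence averaging over the neighbors in $V_{x'}$ differs from averaging over all of $V_{x'}$ by an operator of norm at most $p^{-1/2}$. In particular, the network is connected.

*Comparison of the walks.* Let $x$ lie in layer $t<D$, and put $\mu=p^2\Lambda^{t-D}\pi(x)/n_x\ge\Lambda$. A node of $V_x$ has between $\mu P(x,x')$ and $(1+1/\Lambda)\mu P(x,x')$ neighbors in $V_{x'}$. It has at most $2\mu/\Lambda$ neighbors in the preceding layer. Thus the FJ walk moves into $V_{x'}$ with probability at least $(1-4/\Lambda)P(x,x')$. From the last layer it ever returns to the preceding layer with probability at most $2/\Lambda$, because it stops at a pendant node with probability $1/2$.

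Consider the ideal walk that follows the layered walk and, at each step, picks a uniform neighbor belonging to the next state. The FJ walk and the ideal walk can be coupled to visit the same nonpendant nodes, except with probability $(4D+2)/\Lambda\le\epsilon$.

Let $L$ contain no pendant nodes, and put $\bar b(x)=|L\cap V_x|/|V_x|$ for every state. Given the state sequence, the probability that the ideal walk avoids $L$ is obtained by alternately multiplying by indicators and averaging over neighbors. All these operators are contractions. Replacing the $D$ neighbor averages by full averages changes the result by at most $D/\sqrt p\le\epsilon$. Therefore
$$\Big|1-\operatorname{hit}(L)-\mathbb E\prod_t\big(1-\bar b(X_t)\big)\Big|\le2\epsilon. \tag{2}$$

For part 1, take the union of $V_x$ over the selected gates. It has at most $k$ nodes. Apply (2) and pad the set.

For part 2, first replace each pendant OL by its neighbor, which cannot decrease $\operatorname{hit}(L)$. Let $b$ be the restriction of $\bar b$ to the gates. Each OL contributes at most $(1+\epsilon)/k$ to $\sum_x\pi(x)\bar b(x)$ if it belongs to a gate, and at most $2/(\Lambda k)$ otherwise. This gives the cost bound. It also shows that dropping the other states changes the expectation in (2) by at most $2/(\epsilon\Lambda)\le\epsilon$. □

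## 5 Nested Skipping Test

A state of a layered walk reveals the current time. A selection can exploit this by concentrating its cost on a short interval, within which little noise accumulates. We counter this by skipping intervals at random on every time scale.

**The test.** Fix integers $q\ge2$ and $h\ge2$. Arrange $q$ complete 4-ary trees of height $h$ from left to right. They have $D=q4^h$ leaves, which form level 0. All roots are *active*. Each child of an active vertex is active independently with probability $1/2$, and children of inactive vertices are inactive. Thus a vertex at level $j$ is active with probability $\tau_j=2^{j-h}$. Write $\tau=\tau_0$.

Start with a uniform string in $\mathbb Z_q^R$ and scan the leaves from left to right. An inactive leaf does nothing. An active leaf turns the current string $y$ into $y'$ as follows.

1. Resample each coordinate independently with probability $\tau/q^2$, obtaining $\tilde y$.
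2. Draw $\xi\in\{0,1\}^R$ with independent coordinates of mean $\tau$, and visit the gate $(\tilde y,\xi)$.
3. Resample each coordinate of $\tilde y+\xi$ independently with probability $\tau/q^2$, obtaining $y'$.

The pairs $(y_i,y_i')$ are independent with a common law $\nu$. Influences of a function of $(y,y')$ refer to the product measure $\nu^R$.

The number $Z_j$ of active leaves below an active vertex of level $j$ is the size of a branching process with offspring mean 2 and variance 1. Hence
$$\mathbb EZ_j=2^j,\qquad\operatorname{Var}Z_j=2^{j-1}(2^j-1)\le4^j/2. \tag{3}$$

**Lemma 2.** *Fix a coordinate $i$ and select the gates with $\tilde y_i=0$ and $\xi_i=1$. The expected number of selected gates visited is 1, and the probability of visiting none is at most $3/\sqrt q$.*

*Proof.* There are $q/\tau$ active leaves in expectation, and each visits a selected gate with probability $\tau/q$. Coordinate $i$ is ever resampled with probability at most $2/q$. The number $Z$ of increments that it receives has mean $q$ and, by (3), variance at most $3q/2$. In the process without resampling, its uniform initial value leads to a miss with probability $\mathbb E(1-Z/q)_+=\frac12\mathbb E|1-Z/q|\le1/\sqrt q$. □

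We will show that functions without influential coordinates do essentially no better than independent trials. The first step is that such a function rarely jumps if it is nearly invariant under noise.

**Lemma 3.** *For every $q\ge2$, $t>0$, integer $M\ge1$, and $\eta>0$, there is a $\theta_0>0$, independent of $R$, with the following property. Let $u:\mathbb Z_q^R\to[0,1]$ have all influences at most $\theta_0$, and let $A=I-T_t$. For all $\lambda\ge0$ and $\epsilon\in(0,1)$,*
$$\Pr\big[|u(Y_{\lambda t})-u(Y_0)|>\epsilon\big]\le\frac{C(1+\lambda)^2}{\epsilon^4}\left(\frac{q\langle u,Au\rangle}{\sqrt M}+M^2\|Au\|^2+\eta\right),$$
*where $C$ is an absolute constant.*

*Proof.* Put $w=T_{Mt}u$ and $\mathcal E=\langle u,Au\rangle$. Telescoping gives $\|u-w\|\le M\|Au\|$. Define
$$\Gamma_j(y)=\sum_i\mathbb E_c|w(y^{i\to c})-w(y)|^j.$$
We need three estimates.

First, $x^2e^{-2Mx}\le(1-e^{-x})/M$ for $x\ge0$. Applying this with $x=td$ to each degree gives
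$$\|\mathcal Lw\|^2\le\mathcal E/(Mt^2). \tag{4}$$

Second, we prove a reverse Poincaré inequality. Let $\kappa$ be the one-coordinate kernel of $T_{Mt}$. Fix $y$ and $c$, draw independent $W_i\sim\kappa(y_i,\cdot)$, and set $\zeta_i=\kappa(c,W_i)/\kappa(y_i,W_i)-1$. The $\zeta_i$ are independent with mean zero, and
$$w(y^{i\to c})-w(y)=\mathbb E[u(W)\zeta_i],\qquad \mathbb E\zeta_i^2\le\frac{2qe^{-2Mt}}{1-e^{-Mt}}\le\frac{2q}{Mt}.$$
Bessel's inequality, averaged over $c$, gives
$$\Gamma_2(y)\le2q/(Mt)\quad\text{for every }y. \tag{5}$$

Third, let $r\in(2,3]$ be a hypercontractive exponent for $T_{Mt/2}$. Differences of $w$ are at most 1 in absolute value, so
$$\mathbb E\Gamma_3\le8\sum_i\|w-\mathbb E_{\{i\}}w\|_r^r\le8\sum_i\operatorname{Inf}_i(T_{Mt/2}u)^{r/2}\le\frac{8\theta_0^{r/2-1}}{Mt}.$$
The last step uses $\sum_i\operatorname{Inf}_i(T_{Mt/2}u)\le\max_d de^{-Mtd}\le1/(Mt)$. Choose $\theta_0$ so that $\mathbb E\Gamma_3\le\eta/t$.

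Now let $U_{t'}=w(Y_{t'})-w(Y_0)$. For $t'\le\lambda t$,
$$\|U_{t'}\|^2=2\langle w,(I-T_{t'})w\rangle\le2(1+\lambda)\mathcal E.$$
Apply the generator to the fourth power and expand it. Since $|U_{t'}|\le1$ and $\Gamma_4\le\Gamma_3$,
$$\frac{d}{dt'}\mathbb EU_{t'}^4\le4\|U_{t'}\|\|\mathcal Lw\|+6\|U_{t'}\|^2\max_y\Gamma_2(y)+5\mathbb E\Gamma_3.$$
Integrating and using (4) and (5), we obtain
$$\mathbb EU_{\lambda t}^4\le30(1+\lambda)^2\big(q\mathcal E/\sqrt M+\eta\big).$$
If $u$ changes by more than $\epsilon$, then one of $|U_{\lambda t}|$, $|(u-w)(Y_0)|$, and $|(u-w)(Y_{\lambda t})|$ exceeds $\epsilon/3$. Markov's inequality completes the proof. □

**Survival functions.** Give each leaf $\ell$ a function $g_\ell(y,y')\in[0,1]$. An active leaf is *marked* with probability $g_\ell(y,y')$, using a fresh coin. For a leaf $\ell$, and for a vertex $\sigma$ with children $\sigma_1,\dots,\sigma_4$, define
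$$K_\ell u(y)=\mathbb E\big[(1-g_\ell(y,y'))u(y')\mid y\big],\qquad K_\sigma=\frac{I+K_{\sigma_1}}2\cdots\frac{I+K_{\sigma_4}}2.$$
Let $u_\sigma(y)$ be the probability of no mark after the subtree of $\sigma$, given that $\sigma$ is active and the string on leaving it is $y$. Put $v_\sigma=K_\sigma u_\sigma$.

The last root has $u_\sigma=1$. For every other root, $u_\sigma$ is the function $v$ of the next root. Within a tree,
$$u_{\sigma_4}=u_\sigma,\qquad u_{\sigma_{i-1}}=\frac{u_{\sigma_i}+v_{\sigma_i}}2\quad(i=2,3,4),\qquad v_\sigma=\frac{u_{\sigma_1}+v_{\sigma_1}}2. \tag{6}$$

Write $[F_\sigma]_j=\tau_j\sum_{\sigma\text{ at level }j}F_\sigma$ and $A_j=I-T_{\tau_j}$. Define
$$S_j=\big[\|u_\sigma-v_\sigma\|^2\big]_j,\qquad\mathcal E_j=\big[\langle u_\sigma,A_ju_\sigma\rangle\big]_j,\qquad B_j=\big[\|A_ju_\sigma\|^2\big]_j.$$
The nested schedule guarantees a level at which Lemma 3 is useful.

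**Lemma 4.** *Let $C_q=q^2+24$. For any functions $g_\ell$, some level $1\le j<h$ satisfies*
$$\mathcal E_j\le C_q,\qquad S_j+B_j\le\frac{8C_q+2}{h-1}.$$

*Proof.* Let $Q_j=[\|u_\sigma\|^2-\|v_\sigma\|^2]_j$. Telescoping over the roots gives $Q_h\le1$. The identity
$$\|u\|^2-\Big\|\frac{u+v}2\Big\|^2=\frac12\big(\|u\|^2-\|v\|^2\big)+\frac14\|u-v\|^2$$
and (6) give $Q_j=Q_{j-1}+S_{j-1}/2$.

At a leaf, $0\le v_\ell(y)\le\mathbb E[u_\ell(y')\mid y]$. Steps 1 and 2 of the test are contractions, and step 3 is $T_t$ for some $t\ge\tau/q^2$. Therefore
$$\|u_\ell\|^2-\|v_\ell\|^2\ge\langle u_\ell,(I-T_{\tau/q^2})u_\ell\rangle\ge q^{-2}\langle u_\ell,A_0u_\ell\rangle,$$
where the last step uses concavity of $1-e^{-x}$. It follows that
$$q^{-2}\mathcal E_0+\frac12\sum_{j<h}S_j\le1. \tag{7}$$

Next let $\sigma$ have level $j\ge1$. Write $u=u_\sigma$ and $A=A_{j-1}$, and let $u'=u_{\sigma_i}$ for any child. The operator $A$ is positive semidefinite, and $2A=A_j+A^2$. Hence
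$$\begin{aligned}\langle u',Au'\rangle&\ge\langle u,Au\rangle-2\|Au\|\|u'-u\|\\&\ge\tfrac12\langle u,A_ju\rangle+\tfrac14\|Au\|^2-4\|u'-u\|^2.\end{aligned}$$
By (6), $\|u'-u\|^2\le\frac34\sum_{i=1}^4\|u_{\sigma_i}-v_{\sigma_i}\|^2$. Also $\|A_ju\|\le2\|Au\|$. Summing over all children with weight $\tau_{j-1}$ gives
$$\mathcal E_{j-1}\ge\mathcal E_j+B_j/8-12S_{j-1}.$$
Together with (7), this yields $\mathcal E_j+\frac18\sum_{i=1}^jB_i\le C_q$ for every $j$. Thus $\sum_{j=1}^{h-1}(S_j+B_j)\le8C_q+2$, and the lemma follows. □

**Theorem 2 (Soundness of the Test).** *For every $q\ge2$ and $\epsilon\in(0,1/2)$, there are $h$ and $\theta>0$, independent of $R$, with the following property. If all influences of all $g_\ell$ are at most $\theta$, then*
$$\Pr[\text{no mark}]\ge e^{-c}-2\epsilon,$$
*where $c=\tau\sum_\ell\mathbb Eg_\ell$ is the expected number of marks.*

*Proof.* We first bound the influences of $u_\sigma$. For $u$ with values in $[0,1]$, replace $g_\ell$ and $u$ in $K_\ell u$ by their averages over coordinate $i$. The result ignores $y_i$, so
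$$\sqrt{\operatorname{Inf}_i(K_\ell u)}\le\sqrt{\operatorname{Inf}_i(g_\ell)}+\sqrt{\operatorname{Inf}_i(u)}.$$
Each $u_\sigma$ is a convex combination of products of at most $D$ leaf operators applied to 1. Its influences are therefore at most $D^2\theta$.

*Jumps are rare at one level.* Take $j$ from Lemma 4. For an active $\sigma$ at level $j$, let $y$ and $y'$ now denote the strings entering and leaving its subtree. Given $Z_j$, each coordinate is resampled or incremented at least once, independently, with probability
$$1-\big((1-\tau)(1-\tau/q^2)^2\big)^{Z_j}=1-e^{-\lambda\tau_j},\qquad\text{where }\lambda\le6Z_j/2^j.$$
Obtain $y''$ from $y$ by freshly resampling exactly these coordinates. Given this set of coordinates, $y$ and $y'$ are each uniform and agree outside it. Thus, given $Z_j$, both $(y,y'')$ and $(y',y'')$ have the law of $(Y_0,Y_{\lambda\tau_j})$. By (3), $\mathbb E(1+\lambda)^2\le110$.

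Let $\beta_\sigma=\Pr[u_\sigma(y')>v_\sigma(y)+\epsilon]$. On this event, either $|u_\sigma(y)-v_\sigma(y)|>\epsilon/2$, or $u_\sigma$ differs by more than $\epsilon/4$ on one of the two pairs. Apply Lemma 3 with $t=\tau_j$. Since $[1]_j\le q2^h$, there is an absolute constant $C'$ such that
$$[\beta_\sigma]_j\le\frac{4S_j}{\epsilon^2}+\frac{C'}{\epsilon^4}\left(\frac{qC_q}{\sqrt M}+M^2B_j+q2^h\eta\right).$$
Choose $M$ large, then $h$ large, and then $\eta$ small. By Lemma 4, these choices can be made in terms of $q$ and $\epsilon$ alone so that
$$[\beta_\sigma]_j\le\epsilon^2. \tag{8}$$
Finally, choose $\theta$ so that $D^2\theta$ is below the threshold of Lemma 3 for each of $\tau_1,\dots,\tau_{h-1}$.

*A logarithmic potential.* Let $f(x)=\ln(x+\epsilon)$ and $\Phi_i=[\mathbb Ef(u_\sigma)-\mathbb Ef(v_\sigma)]_i$. Concavity and (6) give $\Phi_i\le\Phi_{i-1}$. Telescoping over the roots and applying Jensen's inequality gives
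$$-\ln\big(\Pr[\text{no mark}]+\epsilon\big)\le\Phi_h\le\Phi_j. \tag{9}$$

For an active $\sigma$ at level $j$, let $\chi_\sigma$ indicate a mark within its subtree, and put $\bar u(y)=\mathbb E[u_\sigma(y')\mid y]$. Since $y'$ is uniform, $\mathbb Ef(u_\sigma)\le\mathbb Ef(\bar u)$. Moreover, $\bar u(y)-v_\sigma(y)=\mathbb E[\chi_\sigma u_\sigma(y')\mid y]$. The tangent bound for $f$ at $v_\sigma(y)$ now gives
$$\mathbb Ef(u_\sigma)-\mathbb Ef(v_\sigma)\le\mathbb E\left[\frac{\chi_\sigma u_\sigma(y')}{v_\sigma(y)+\epsilon}\right]\le\mathbb E\chi_\sigma+\frac{\beta_\sigma}\epsilon.$$
A union bound gives $[\mathbb E\chi_\sigma]_j\le c$. By (8), $\Phi_j\le c+\epsilon$. By (9), $\Pr[\text{no mark}]\ge e^{-c-\epsilon}-\epsilon\ge e^{-c}-2\epsilon$. □

## 6 Hardness of the Opinion Gain

We first combine the test with a unique game.

**Theorem 3 (Hardness for Layered Walks).** *For every $\epsilon>0$, there is a depth $D$ for which it is UG-hard to distinguish the following cases.*

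- *Yes: some $\{0,1\}$-valued selection $b$ of cost 1 has $\operatorname{miss}(b)\le\epsilon$.*
- *No: every selection $b$ has $\operatorname{miss}(b)\ge e^{-\operatorname{cost}(b)}-\epsilon$.*

*The positive transition probabilities of the instances are at least inverse polynomial.*

*Proof.* It suffices to prove the claim with $4\epsilon$ in place of $\epsilon$, for $\epsilon<1/2$. Fix $q\ge9/\epsilon^2$, take $h$ and $\theta$ from Theorem 2, and let $D=q4^h$. The game parameter $\delta$ is chosen last.

*Construction.* Run a random walk $\omega_1,\dots,\omega_D$ on the game graph, starting on the left side in proportion to degree. Each traversed edge is then uniformly distributed. Independently run the test, handling leaf $\ell$ at $\omega_\ell$. Whenever an edge is traversed, permute the coordinates of the current string by its bijection.

Layer 0 is a single initial state. A state in layer $\ell$ records $\omega_\ell$ and the activity of leaf $\ell$ and its ancestors. If the leaf is active, the state also records $(\tilde y,\xi)$ and is a gate. Otherwise it records the current string.

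Future activity depends on the past only through the recorded ancestors, so this is a Markov chain. We keep only the states of positive probability. For fixed $R$, the chain has polynomial size and its positive transition probabilities are at least inverse polynomial. All ancestors of an active leaf are active, so a gate is specified by $(\ell,\omega,\tilde y,\xi)$. After conditioning on the game walk and undoing the permutations, the process is exactly the test.

*Yes case.* Take a labeling of value at least $1-\delta$. Select the gates with $\tilde y_i=0$ and $\xi_i=1$, where $i$ is the label of $\omega$. The cost is 1. Except with probability $D\delta$, all traversed edges are satisfied, and then the selection follows a single coordinate of the test. Lemma 2 gives $\operatorname{miss}(b)\le D\delta+\epsilon$. We require $\delta\le\epsilon/D$.

*No case.* For a selection $b$, define
$$f_{\ell,\omega}(y,y')=\mathbb E[b(\ell,\omega,\tilde y,\xi)\mid y,y'].$$
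Because of the two resampling steps, the joint law of $(\tilde y_i,\xi_i)$ and $(y_i,y_i')$ has full support. The one-coordinate conditional expectation therefore has norm $\rho_0<1$ on mean-zero functions, where $\rho_0$ depends only on $q$ and $h$. Its tensor power maps degree $d$ to degree $d$ with norm at most $\rho_0^d$. Hence
$$\sum_i\operatorname{Inf}_i(f_{\ell,\omega})\le I_0:=1+\max_d d\rho_0^{2d}.$$

Choose $\theta'\in(0,\theta]$ with $D\sqrt{DI_0\theta'/\theta}\le\epsilon$. The *list* of $(\ell,\omega)$ consists of the coordinates with influence greater than $\theta'$ on $f_{\ell,\omega}$. It has at most $I_0/\theta'$ elements. Call the game walk *good* if, after undoing the permutations, the lists of the pairs $(\ell,\omega_\ell)$ are pairwise disjoint.

To bound the probability of a bad walk, fix $\ell<\ell'$ and label the game at random as follows.

- A vertex $\omega$ on the side of $\omega_\ell$ takes a uniform label from the list of $(\ell,\omega)$.
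- A vertex on the other side walks for $\ell'-\ell-1$ steps to some $\omega'$. It takes a uniform label from the list of $(\ell',\omega')$ and transports it back along that walk.

An empty list gives an arbitrary label. The expected value of this labeling is at least $(\theta'/I_0)^2$ times the probability that the lists at $\ell$ and $\ell'$ intersect. It is also at most $\delta$. Hence the walk is bad with probability at most $D^2\delta(I_0/\theta')^2$. We choose $\delta$ to make this at most $\epsilon$. No choice made so far depends on $R$.

Fix a good walk, and let $f_\ell$ be $f_{\ell,\omega_\ell}$ with the permutations undone. The gates are independent given the active leaves and the strings entering and leaving them. The conditional miss probability is therefore
$$\mathbb E\prod_{\ell\text{ active}}(1-f_\ell). \tag{10}$$
Let $J_\ell=\{i:\operatorname{Inf}_i(f_\ell)>\theta\}$ and $J=\bigcup_\ell J_\ell$, so that $|J|\le DI_0/\theta$. The sets $J_\ell$ are disjoint, and each $i\in J\setminus J_\ell$ has influence at most $\theta'$ on $f_\ell$. Replacing every $f_\ell$ by $\mathbb E_{J\setminus J_\ell}f_\ell$ thus changes (10) by at most $D\sqrt{|J|\theta'}\le\epsilon$.

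After this replacement, each coordinate in $J$ is read by at most one factor. Given the active leaves, different coordinates evolve independently. We may therefore pass to $g_\ell=\mathbb E_Jf_\ell$ with no further change in the expectation. The functions $g_\ell$ have the original means and have influences at most $\theta$. By Theorem 2, (10) is at least $e^{-c}-3\epsilon$, where $c=\tau\sum_\ell\mathbb Ef_\ell$.

The average of $c$ over all game walks is $\operatorname{cost}(b)$. Accounting for the bad walks and applying Jensen's inequality gives $\operatorname{miss}(b)\ge e^{-\operatorname{cost}(b)}-4\epsilon$. □

**Theorem 4 (Optimality of the Greedy Ratio).** *Fix $\epsilon>0$. Given a connected, unweighted, bipartite network, opinions in $\{0,1\}$, and a budget $k$, it is UG-hard to distinguish the following cases.*

- *Yes: some set $L$ of $k$ nodes has $\mathcal H(L)\le\epsilon\mathcal H(\emptyset)$.*
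- *No: every set $L$ has $\mathcal H(L)\ge(e^{-|L|/k}-\epsilon)\mathcal H(\emptyset)$.*

*In particular, approximating Problem 1 within any constant ratio above $1-1/e$ is UG-hard.*

*Proof.* Assume $\epsilon<1$, and apply Theorems 3 and 1 with $\epsilon'=\epsilon/5$. In the Yes case, some set of $k$ nodes has $1-\operatorname{hit}(L)\le3\epsilon'$.

In the No case, put $c=|L|/k$. If $c>1/\epsilon'$, then $e^{-c}\le\epsilon$ and the claim is trivial. Otherwise,
$$1-\operatorname{hit}(L)\ge e^{-(1+\epsilon')c}-4\epsilon'\ge e^{-c}-5\epsilon'.$$
Lemma 1 converts both bounds into the stated form. The optimal gain is thus at least $(1-\epsilon)\mathcal H(\emptyset)$ in the Yes case and at most $(1-1/e+\epsilon)\mathcal H(\emptyset)$ in the No case. □

For any fixed $c>0$, greedy selection of $\lceil ck\rceil$ OLs obtains a $1-e^{-c}$ fraction of the gain of the best $k$ [Nemhauser *et al.*, 1978]. Theorem 4 matches this entire curve.

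**Corollary 1.** *With $k$ part of the input, every constant ratio above $1-1/e$ is UG-hard for each of the following problems.*

1. *In the DeGroot model on an unweighted undirected network with one given leader of opinion 0, choose $k$ other nodes as leaders of opinion 1 to maximize the sum of equilibrium opinions. Here every nonleader holds the average opinion of its neighbors.*
2. *Choose $k$ seeds to maximize influence in the linear threshold model on a weighted acyclic network, whose depth is bounded in terms of the target ratio.*

*Proof.* For part 1, take a network from Theorem 4. Add the 0-leader and join it to every node. Then attach $W=\lceil n/\epsilon\rceil$ new pendant nodes to each node with $s_i=1$. Replacing a leader at a new pendant node by its neighbor decreases no opinion, so we may assume $L\subseteq V$. The new pendant nodes then copy their neighbors and drop out of the other equations. Moving to the 0-leader plays the role of stopping in the FJ walk. The sum of opinions therefore lies between $W\Delta(L)$ and $W\Delta(L)+n$. Since $\mathcal H(\emptyset)\ge1$, the gap is preserved up to $\epsilon$.

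For part 2, take a walk from Theorem 3, with $N$ and $n_x$ as in the proof of Theorem 1. Make $n_x$ copies of each state and set $k=N$. Each copy of $x$ receives an arc of weight $P(x,x')/n_{x'}$ from each copy of $x'$. Add extra nodes, each receiving arcs of equal weight and total weight 1 from the copies of the initial state.

By the live-edge description of [Kempe *et al.*, 2003], an extra node is activated with probability $1-\mathbb E\prod_t(1-\bar b(X_t))$, unless it is itself a seed. Here $\bar b(x)$ is the fraction of copies of $x$ that are seeds. Use at least $1/\epsilon$ times as many extra nodes as there are copies. The copies and the seeds then contribute only an $O(\epsilon)$ error, and the cost calculation of Theorem 1 gives the gap. □

## 7 Truncated Walk Algorithm

We now attain the ratio of Theorem 4, up to $\epsilon$, with a truncated walk algorithm (TWA). We assume that $s_i$, $d_i$, and a neighbor drawn with probability $a_{ij}/d_i$ are available in constant time. Adjacency arrays provide this for unweighted networks. For weighted networks, alias tables provide it after $O(m)$ preprocessing.

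The following property of the FJ model lets us count distinct nodes instead of steps.

**Lemma 5.** *On an undirected network with weights at most 1, an FJ walk started at $v_i$ visits $v_i$ at most twice in expectation.*

*Proof.* The expected number of visits is $(1+d_i)f_{ii}$, where $f_{ii}$ is the $i$th diagonal entry of $(\boldsymbol I+\boldsymbol L)^{-1}$. Keeping only the edges at $v_i$ in the quadratic form gives
$$\begin{aligned}\frac1{f_{ii}}=\min_{x_i=1}\boldsymbol x^\top(\boldsymbol I+\boldsymbol L)\boldsymbol x&\ge1+\sum_{j\ne i}\min_x\big(x^2+a_{ij}(1-x)^2\big)\\&=1+\sum_{j\ne i}\frac{a_{ij}}{1+a_{ij}}\ge1+\frac{d_i}2.\end{aligned}$$
Hence $(1+d_i)f_{ii}\le2$. □

**Algorithm 1: TWA**

**Input:** network $\mathcal G$; opinions $\boldsymbol s$; budget $k$; error $\epsilon\in(0,1/2)$.
**Output:** a set of $k$ OLs.

1. Draw $r=\lfloor\epsilon k/2\rfloor$ independent uniform nodes, and let $L_0$ be the set drawn.
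2. Generate independent batches of $1,2,4,\dots$ FJ walks, started in proportion to $\boldsymbol s$. Cut each walk at its first visit to $L_0$. Halt when the total number of node visits reaches $C_0\epsilon^{-3}n\ln n$, where $C_0$ is an absolute constant.
3. Take the last completed batch. Extend $L_0$ to $k$ nodes by repeatedly adding a node that meets the most walks not yet met. Return this set.

**Theorem 5 (Guarantee of TWA).** *On an undirected network with weights at most 1, with the access described above, TWA takes $O(\epsilon^{-3}n\log n)$ time. With probability at least $0.9$, its output satisfies $\Delta(L)\ge(1-1/e-\epsilon)\Delta(L^o)$, where $L^o$ is optimal.*

*Proof.* An alias table for $\boldsymbol s$ takes $O(n)$ time to build. With nodes kept in buckets by coverage count, step 3 takes time linear in $n$ and the number of visits. This proves the time bound.

*Cost of a walk.* Put $p^*=\operatorname{hit}(L^o)>0$. Fix an uncut walk with $Z$ distinct nodes. Averaged over $L_0$, the number of distinct nodes on the cut walk is
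$$\sum_{i=0}^{Z-1}\Big(1-\frac in\Big)^r\le\min\Big\{Z,\,1+\frac n{r+1}\Big\}\le\frac{4n}{r+1}\left(1-\Big(1-\frac Zn\Big)^{r+1}\right).$$
The last factor is the probability that $r+1$ uniform nodes meet the walk. Since $r+1\le k$, its average over walks is at most $p^*$. By Lemma 5 and the strong Markov property, a cut walk makes at most
$$\frac{8np^*}{r+1}\le\frac{16np^*}{\epsilon k} \tag{11}$$
visits in expectation.

*Accuracy.* For a batch of size $N$, let $\hat p(L)$ be the fraction of its uncut walks that meet $L$. For each set of $k$ nodes, the Chernoff bound gives
$$\Pr\big[|\hat p(L)-\operatorname{hit}(L)|>\epsilon p^*/4\big]\le2e^{-N\epsilon^2p^*/48}.$$
Set $N^*=C_1k\ln n/(\epsilon^2p^*)$ for a sufficiently large absolute constant $C_1$. Take a union bound over the at most $n^k$ sets and all batch sizes $N\ge N^*$. With probability at least $0.95$, all these estimates are accurate to within $\epsilon p^*/4$.

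The batches up to the first one of size at least $N^*$ contain fewer than $4N^*$ walks. By (11), they make at most $64C_1\epsilon^{-3}n\ln n$ visits in expectation. For a suitable $C_0$, Markov's inequality shows that they all finish with probability at least $0.95$.

*Ratio.* Suppose both events occur. Cutting does not affect the coverage of any set containing $L_0$, so step 3 is greedy selection for $\hat p$. It makes at least $k-r$ selections. By submodularity, each selection closes at least a $1/k$ fraction of the remaining gap to $\hat p(L^o)$. Thus
$$\hat p(L)\ge\big(1-e^{-(k-r)/k}\big)\hat p(L^o)\ge(1-1/e-\epsilon/2)\,\hat p(L^o).$$
Accuracy gives $\operatorname{hit}(L)\ge(1-1/e-\epsilon)p^*$, and Lemma 1 completes the proof. □

For fixed $\epsilon$, this running time is optimal in the worst case up to the logarithmic factor. Take a cycle with $k=1$ and a single nonzero opinion at a random position. An OL at distance $j$ from that position obtains at most a $(2/3)^j$ fraction of the optimal gain. A constant ratio therefore requires locating the position to within a constant distance, which takes $\Omega(n)$ reads of $\boldsymbol s$.

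## 8 Conclusion

Under the Unique Games Conjecture, and assuming $\mathrm P\ne\mathrm{NP}$, the approximation threshold of the FJ opinion gain is exactly $1-1/e$, even on unweighted undirected networks. For weights at most 1, this ratio can be approached in $O(n\log n)$ time with neighbor sampling. Our hard instances have large degrees and very uneven internal opinions. The results do not determine the threshold for uniform internal opinions, or for the undirected OM objective that includes the initial opinion.
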